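# Uniqueness Theorems of Cramér–Wold Type for Absolute Deviations about the Median and for the Modified MADs

Claude

*Autonomous unpublished manuscript*

## Abstract

To compute the median absolute deviation (MAD) of a univariate projection, or any modified version of it, one centers the projection at its median and discards the signs. We ask how much information is lost when this is done in every direction. Consider a distribution on $\mathbb R^d$, $d\ge2$, which satisfies Carleman's moment condition and has either unique projected medians or bounded support. We show that the distributions of the absolute deviations determine it up to translation and reflection through a point, provided that the projected median is not a linear function of the direction. The medians need not be known. Among such distributions with a density, the proviso is also necessary. Carleman's condition is shown to be sharp. Further, a sample of size $n\ge3$ from any density on $\mathbb R^d$, $d\ge 2$, is almost surely determined in the same sense by its projected MAD together with all the modified versions, although these involve only the larger half of the deviations.

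*AMS 2020 Subject Classification:* Primary 62H05; Secondary 60E10, 62G35

*Key words and phrases:* Median absolute deviation; Cramér–Wold theorem; Halfspace symmetry; Carleman condition; Projections.

## 1 Introduction

Many robust multivariate procedures measure spread through the absolute deviations of univariate projections from their medians. These deviations do not record on which side of the center a point lies, so one might expect them to say little about asymmetry. Here we show that, under a sharp moment condition and a mild condition on the medians, they determine the whole distribution up to translation and reflection, except in the presence of a weak form of symmetry. We also give a counterpart for the modified sample MADs.

We begin with the definitions. For a univariate distribution $F$, let $\mathrm{Med}(F)$ be the midpoint of the interval of solutions $\nu$ of $F(\nu-)\le 1/2\le F(\nu)$. For an empirical distribution this is the usual sample median. For a random vector $X$ in $\mathbb R^d$ and $u\in\mathbb R^d$, put

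$$\nu_X(u)=\mathrm{Med}(u'X),\qquad G^X_u(y)=P(|u'X-\nu_X(u)|\le y).$$

We call the $G_u^X$ the *folded projections* of $X$. The median of $G^X_u$ is the MAD of $u'X$. Note that

$$\nu_X(cu)=c\,\nu_X(u)\quad\text{for all real }c. \tag{1}$$

For a data set $\mathbb X_n$ of $n$ points in $\mathbb R^d$, let $W_1(u)\le\dots\le W_n(u)$ be the ordered absolute deviations of $u'\mathbb X_n$ from its median. The *modified sample MADs* are

$$\mathrm{MAD}_n^{(k)}(u'\mathbb X_n)=\tfrac12\left(W_{\lfloor (n+k)/2\rfloor}(u)+W_{\lfloor (n+k+1)/2\rfloor}(u)\right),\qquad 1\le k\le n-1, \tag{2}$$

the ordinary MAD being the case $k=1$. Tyler (1994) and Gather and Hilker (1997) introduced such modifications to raise the breakdown points of projection-based estimators (see also Zuo, 2003). Serfling and Mazumder (2009) studied them as quantiles of the distribution of absolute deviations, obtaining an exponential inequality, strong convergence, and joint asymptotic normality with the median.

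Can one go in the opposite direction, and recover a distribution from its folded projections, or a data set from the functions (2)? We have not found these questions in the literature. Replacing $X$ by $\pm X+c$ leaves every $G_u^X$ unchanged, so we say that $X$ is *determined* if

$$G^Y_u=G^X_u\quad\text{for all }u\in\mathbb R^d \tag{3}$$

implies $Y\overset d=\pm X+c$ for some sign and some $c\in\mathbb R^d$. For $d=1$, folding clearly destroys information. The same is true in every dimension if one centers at means, since the absolute deviations then give only the symmetrization of $X-EX$. (The symmetrization of a vector is its product with an independent fair sign.)

The closest earlier results are of two kinds. First, the theorem of Cramér and Wold (1936), that the distributions of all $u'X$ determine that of $X$, has been refined to smaller sets of directions. See Bélisle, Massé and Ransford (1997), Cuesta-Albertos, Fraiman and Ransford (2007), Fraiman, Moreno and Ransford (2023), and, for weak convergence, Cholaquidis and Hernández-Banadik (2026). In those results each projection that is used is known completely, whereas here each is folded about an unknown point. From this literature we take the device of treating projected moments as polynomials in $u$, and that of building counterexamples from functions with compactly supported Fourier transform. Second, halfspace depth determines empirical distributions (Struyf and Rousseeuw, 1999) but not all distributions (Nagy, 2021). Halfspace depth, however, is built from one-sided probabilities, which folding does not retain.

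Our answer depends on whether $\nu_X$ is linear. When the projected medians are unique, $\nu_X(u)\equiv u'\theta$ means that every closed halfspace containing $\theta$ has probability at least $1/2$. This is the *halfspace symmetry* of Zuo and Serfling (2000). We use two conditions.

**(A)** Either every $u'X$ has a unique median, or $X$ is bounded.

**(B)** (Carleman's condition) All moments are finite and $\sum_{j\ge1}(E\|X\|^{2j})^{-1/(2j)}=\infty$.

Condition (B) holds, for example, if $Ee^{c\|X\|}<\infty$ for some $c>0$. By Carleman's theorem, it implies that each $u'X$ is determined by its moments.

In Section 2 we show that, for $d\ge2$ and under (A) and (B), $X$ is determined whenever $\nu_X$ is nonlinear, and that the converse holds if $X$ has a density. Section 3 shows that (B) is sharp. Section 4 treats the functions (2) for samples from a density.

## 2 Determination of a Distribution by Its Folded Projections

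Nothing is assumed about $Y$ in the following result beyond (3).

**Theorem 1** *Let $d\ge2$ and let $X$ satisfy (A) and (B). If $\nu_X$ is not linear, then every random vector $Y$ satisfying (3) has the distribution of $X+c$ or of $-X+c$, for some $c\in\mathbb R^d$.*

For example, a pair of independent standard exponential variables is determined. Indeed, their sum exceeds $2\log2$ with probability $(1+2\log 2)/4>1/2$, so $\nu_X$ is not additive.

Three lemmas are needed. A *form* is a real homogeneous polynomial, possibly zero. A formal power series is *odd* if its even coefficients vanish.

**Lemma 2** *Let $m:\mathbb R^d\to\mathbb R$ be continuous, with $m(cu)=cm(u)$ for all real $c$. If $m^2+c_1m+c_2=0$, where $c_j$ is a form of degree $j$, then $m$ is linear.*

**Lemma 3** *Let $L\supset\mathbb R$ be a field, let $N(t)=\sum N_jt^j$ be a nonzero formal series over $L$, and suppose that $e^{-at}N(t)$ is odd for some $a\in L$.*

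*(i) If $N_j$ is the first nonzero coefficient, then $a=N_{j+1}/N_j$.*

*(ii) Let $v:L\to\mathbb R\cup\{\infty\}$ be a valuation vanishing on $\mathbb R\setminus\{0\}$. If $v(N_j)\ge0$ for all $j$, then $v(a)\ge0$.*

**Lemma 4** *Let $\xi$ and $\eta$ be real random variables with all moments finite, $\xi$ being determined by its moments. Suppose that $E(\xi-a)^{2j}=E(\eta-b)^{2j}$ for all $j\ge1$, where $a$ and $b$ are complex numbers whose imaginary parts $\alpha$ and $\beta$ satisfy $\alpha>|\beta|$. Then $\xi$ has a density $f$ with*

$$f(x)\ge\frac{\cos(\pi\beta/2\alpha)}{4\alpha}\exp\Big\{-\frac{\pi}{2\alpha}\big(|x-\mathrm{Re}\,a|+E|\eta-\mathrm{Re}\,b|\big)\Big\}.$$

Theorem 1 also settles the linear case.

**Corollary 5** *Let $d\ge2$ and let $X$ satisfy (A) and (B).*

*(i) If $\nu_X(u)\equiv u'\theta$, then (3) holds if and only if $\nu_Y(u)\equiv u'\theta^*$ for some $\theta^*$, and $X-\theta$ and $Y-\theta^*$ have identically distributed symmetrizations.*

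*(ii) If $X$ has a density, then $X$ is determined if and only if $\nu_X$ is not linear.*

**Proof of Corollary 5.** (i) Under (3), $Y$ also satisfies (A) and (B), by Step 1 below. If $\nu_Y$ were nonlinear, Theorem 1 applied to $Y$ would make $\nu_X$ nonlinear. When both are linear, (3) says exactly that the two symmetrizations have the same projections, and the Cramér–Wold theorem applies.

(ii) It remains to treat linear $\nu_X$, and we may take $\nu_X\equiv0$. Let $Z$ be the symmetrization of $X$, with even density $f$. Let $r(\omega)=r(-\omega)$ be the conditional median of $\|Z\|$ given $Z/\|Z\|=\omega$. For $|\tau|<1$, let $Y_\tau$ have density

$$f(x)\big\{1+\tau\,\mathrm{sign}(x_1)\,\mathrm{sign}\big(\|x\|-r(x/\|x\|)\big)\big\}.$$

The perturbation is odd, so the symmetrization of $Y_\tau$ is distributed as $Z$. Also, $Y_\tau$ and $Z$ have the same distribution of directions and the same null sets. Hence $u'Y_\tau$ and $u'Z$ have the same interval of medians, and $\nu_{Y_\tau}\equiv0$. Thus every $Y_\tau$ satisfies (3). A relation $Y_\tau\overset d=\pm X+c$ forces $c=0$, so it holds for at most two values of $\tau$. □

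**Proof of Lemma 2.** It suffices to treat $d=2$. The square of $m+c_1/2$ is a nonnegative quadratic form. It vanishes somewhere on the unit circle, because $m+c_1/2$ is odd and continuous. It therefore equals $\ell^2$ for a linear form $\ell$. If $\ell\ne0$, then $m+c_1/2=\pm\ell$ with a constant sign on $\{\ell>0\}$, and by oddness with that sign everywhere. The case $\ell=0$ is immediate. □

**Proof of Lemma 3.** (i) We have $e^{-at}N(t)=N_jt^j+(N_{j+1}-aN_j)t^{j+1}+\cdots$. Hence $j$ is odd and the second coefficient vanishes.

(ii) Suppose that $v(a)<0$. The coefficients of $N(t/a)$ then have valuations tending to infinity. Divide this series by a coefficient of least valuation and pass to the residue field of $v$, which has characteristic zero. We obtain a nonzero *polynomial* $Q$ such that $e^{-t}Q(t)$ is odd, that is, $e^{2t}=-Q(t)/Q(-t)$. This is impossible, since the logarithmic derivative of a rational function cannot be a nonzero constant. □

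**Proof of Lemma 4.** Let $\psi$ and $\chi$ be the formal Taylor series of the characteristic functions of $\xi_0=\xi-\mathrm{Re}\,a$ and $\eta_0=\eta-\mathrm{Re}\,b$. The hypothesis reads

$$\psi(t)e^{\alpha t}+\psi(-t)e^{-\alpha t}=\chi(t)e^{\beta t}+\chi(-t)e^{-\beta t}.$$

Conjugating the hypothesis gives the same identity with $(-\alpha,-\beta)$ in place of $(\alpha,\beta)$. Eliminating $\psi(-t)$, we get

$$\psi(t)=\chi(t)\frac{\sinh((\alpha+\beta)t)}{\sinh(2\alpha t)}+\chi(-t)\frac{\sinh((\alpha-\beta)t)}{\sinh(2\alpha t)}.$$

With $\vartheta=\pi\beta/2\alpha$, the two ratios are the Fourier transforms of the Poisson kernels of a strip,

$$g_\pm(x)=\frac1{4\alpha}\,\frac{\cos\vartheta}{\cosh(\pi x/2\alpha)\mp\sin\vartheta}\ \ge\ \frac{\cos\vartheta}{8\alpha}\,e^{-\pi|x|/2\alpha}.$$

Thus $E[g_+(x-\eta_0)+g_-(x+\eta_0)]$ is a probability density with the moments of $\xi_0$, and so it is the density of $\xi_0$. Jensen's inequality gives the bound. □

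**Proof of Theorem 1.** The even moments of the folded projections give algebraic equations for the two unknown medians. We show that these equations force $\nu_X$ to be linear unless $Y\overset d=\pm X+c$.

*Step 1. The moment equations.* The median of $u'X$ is unique if and only if $G_u^X(y)>0$ for all $y>0$. Also, by (3), the $L^p$ norm of each coordinate of $Y$ exceeds that of the same coordinate of $X$ by at most a constant independent of $p\in[1,\infty]$. Hence $Y$ satisfies (A) and (B). It follows that $\nu_X$ and $\nu_Y$ are continuous: medians converge under weak convergence to a law with a unique median, and for a bounded vector the projected median is Lipschitz in $u$.

After translations we may assume $EX=EY=0$. Put $R=\mathbb R[u_1,\dots,u_d]$, with field of fractions $K$. The moments $\xi_j=E(u'X)^j$ and $\eta_j=E(u'Y)^j$ are forms of degree $j$. Define the formal series $M_X(t)=\sum\xi_jt^j/j!$ and $M_Y(t)=\sum\eta_jt^j/j!$, and the polynomials

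$$P_j(a,b)=E(u'X-a)^j-E(u'Y-b)^j\in R[a,b].$$

For each $u$, the pair $(a,b)=(\nu_X(u),\nu_Y(u))$ solves

$$P_{2j}(a,b)=0,\quad j\ge1. \tag{4}$$

Equivalently, $e^{-at}M_X(t)-e^{-bt}M_Y(t)$ is odd. The first equation in (4) is

$$a^2-b^2=D,\qquad D:=\eta_2-\xi_2. \tag{5}$$

We shall use the fact that an element of $K$ belongs to $R$ if it has nonnegative valuation at every irreducible polynomial.

*Step 2. The case $D=0$.* By (5), the sets $S_\varepsilon=\{u:\nu_Y(u)=\varepsilon\nu_X(u)\}$, $\varepsilon=\pm1$, cover $\mathbb R^d$. If $M_X=M_{\varepsilon Y}$ for one of the signs, then $X\overset d=\varepsilon Y$ by the Carleman and Cramér–Wold theorems, and we are done. Suppose that this holds for neither sign.

Fix $\varepsilon$ and put $N=M_X-M_{\varepsilon Y}$. Let $N_j$ be its first nonzero coefficient, and put $a=N_{j+1}/N_j\in K$. At every $u\in S_\varepsilon$ the series $e^{-\nu_X(u)t}N(t)$ is odd. By Lemma 3(i), $\nu_X=a$ on $S_\varepsilon\cap\{N_j\ne0\}$.

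If $e^{-at}N(t)$ is odd as a series over $K$, then Lemma 3(ii) gives $a\in R$, and $a$ is a linear form by homogeneity. Otherwise, one of its even coefficients is a nonzero rational function which vanishes on $S_\varepsilon\cap\{N_j\neq0\}$, so that $S_\varepsilon$ is a Lebesgue null set. In both cases $\nu_X$ equals some linear form $\ell_\varepsilon$ almost everywhere on $S_\varepsilon$. By continuity, $(\nu_X-\ell_1)(\nu_X-\ell_{-1})\equiv0$. Lemma 2 then makes $\nu_X$ linear, contrary to hypothesis.

It remains to prove that *$D\ne0$ forces $\nu_X$ to be linear*. It is enough to do so for $d=2$. For if $D(u)\ne0$, the planar result applied to $(u'X,\tilde u'X)$ and $(u'Y,\tilde u'Y)$ gives $\nu_X(u+\tilde u)=\nu_X(u)+\nu_X(\tilde u)$, and such $u$ are dense. From now on, $d=2$ and $D\neq0$.

*Step 3. The algebraic solutions have no poles.* Let $\mathcal Z$ be the set of solutions of (4) in an algebraic closure $\bar K$ of $K$. Given (5), the equation $P_4=0$ becomes

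$$Da^2=\eta_3b-\xi_3a+r_4,\quad\text{for some }r_4\in R. \tag{6}$$

Put $z=a+b$ and $w=a-b$, so that $zw=D$. Then (6) is an equation of degree four in $z$, and $\mathcal Z$ is finite.

Take the valuation of $K$ at any irreducible polynomial, and extend it to a valuation $v$ of a finite extension containing the coordinates of $\mathcal Z$. Suppose that $v(z)<0$ at some point of $\mathcal Z$. Then $v(w)>0$ and $v(a)<0$. The series $N(t)=M_X(t)-e^{wt}M_Y(t)$ has coefficients of nonnegative valuation, its linear coefficient is $-w\ne0$, and $e^{-at}N(t)$ is odd. This contradicts Lemma 3(ii). Thus $v(z)\ge0$. Replacing $(Y,b)$ by $(-Y,-b)$ gives $v(w)\ge0$.

Now let $y$ be any one of $a,b,z,w$, and let

$$H_y(T)=T^r+c_1T^{r-1}+\dots+c_r$$

have as simple roots the distinct values of $y$ on $\mathcal Z$. The $c_j$ lie in $K$ by Galois invariance, and hence in $R$ by the preceding paragraph. For real $c\ne0$, the substitution $u\mapsto cu$ extends to an automorphism of $\bar K$. This maps $\mathcal Z$ onto $c\mathcal Z$, because each $P_j$ is homogeneous in $(u,a,b)$. Therefore $c_j$ is a form of degree $j$.

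By Hilbert's Nullstellensatz, some power of $H_y(y)$, multiplied by a nonzero element of $R$, is a combination of the $P_{2j}$ with coefficients in $R[a,b]$. Hence

$$H_y(y)=0\quad\text{at }(a,b)=(\nu_X(u),\nu_Y(u)), \tag{7}$$

first for almost all $u$ and then, by continuity, for all $u$. In particular, $\mathcal Z$ is not empty.

*Step 4. Reduction to three solutions.* If $a$ takes at most two values on $\mathcal Z$, then $\nu_X$ is linear by (7) and Lemma 2. If $b$ does, then $\nu_Y$ is linear, and so is $\nu_X$, by (5) and Lemma 2. We may therefore assume that each takes at least three values. By (6), this requires $\xi_3\eta_3\ne0$.

Let $V$ be the $\bar K$-span of the functions $1,a,b$ on $\mathcal Z$. By (5) and (6), $V$ contains $a^2$ and $b^2$, and modulo $V$,

$$a^3\equiv\frac{\eta_3}{D}ab,\qquad b^3\equiv-\frac{\xi_3}{D}ab,\qquad a^4\equiv-\frac{2\xi_3\eta_3}{D^2}ab.$$

Expanding $P_6$ and using (5), we obtain

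$$0=P_6\equiv-12Da^4-20\xi_3a^3+20\eta_3b^3\equiv-\frac{16\,\xi_3\eta_3}{D}\,ab .$$

Hence $ab\in V$. So $V$ is an algebra which contains the constants and separates the points of $\mathcal Z$, and it must consist of all functions on $\mathcal Z$. Since $\dim V\le3$, the set $\mathcal Z$ has exactly three points.

Write $H=H_z=T^3+c_1T^2+c_2T+c_3$. The polynomial

$$T^{2j}P_{2j}\big((T+D/T)/2,\,(T-D/T)/2\big)$$

vanishes at the roots of the monic polynomial $H$, so it is divisible by $H$ in $R[T]$. Consequently, for every real $u$ and every nonzero complex root $z$ of $H$ at that $u$,

$$(a,b)=\big((z+D/z)/2,\ (z-D/z)/2\big)\ \text{ solves (4)}. \tag{8}$$

*Step 5. The shape of the cubic.* Each of $\nu_X$ and $\nu_Y$ vanishes somewhere on the unit circle, so by (5) the form $D$ is not definite. After a common linear transformation of $X$ and $Y$, we have $D=\pm u_1^2$ or $D=u_1u_2$.

The product and the sum of the three values of $w$ are $-D^3/c_3$ and $-Dc_2/c_3$, and both lie in $R$ by Step 3. From the first, $c_3$ is a nonzero multiple of $u_1^3$ or of $u_1^2u_2$, after exchanging the coordinates if necessary. From the second, $u_1$ divides $c_2$. Along the line $u=(1,s)$ we therefore have

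$$H(T)=A(T)+sB(T),$$

where $A$ is a monic real cubic and $B$ is a real polynomial of degree at most two.

Put $p(s)=(\nu_X+\nu_Y)(1,s)$ and $q(s)=(\nu_X-\nu_Y)(1,s)$. By (5) and (7),

$$p(s)q(s)=D(1,s),\qquad A(p(s))+sB(p(s))=0. \tag{9}$$

By (1) and continuity at $u=(0,1)$,

$$\text{each of }p(s)/s\text{ and }q(s)/s\text{ has the same finite limit at }+\infty\text{ and }-\infty. \tag{10}$$

If $p$ is constant, then $\nu_X(1,s)$ is affine in $s$, and $\nu_X$ is linear. So assume that $p$ is not constant, which implies $B\ne0$. By (9), a value that $p$ takes twice is a root of $B$. A continuous function which is not monotone takes a whole interval of values twice. Thus $p$ is monotone, with distinct limits $p(\pm\infty)\in[-\infty,\infty]$.

Suppose first that $D=\pm u_1^2$. Then $pq=\pm1$, so $p$ and $q$ have constant signs, and both limits in (10) are zero. Also $c_3$ does not depend on $s$, so $B(T)=T(\lambda_1T+\lambda_0)$. By (9), as $s\to\pm\infty$,

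$$\frac{|\lambda_1p+\lambda_0|}{1+|p|}=\frac{|A(p)|}{|s|\,|p|\,(1+|p|)}\le C\,\frac{|p|+2+|q|}{|s|}\to0 .$$

Now $(\lambda_1p+\lambda_0)/(1+|p|)$ is an affine function of $|p|/(1+|p|)$, and the latter has distinct limits at $\pm\infty$. Hence $\lambda_0=\lambda_1=0$, contradicting $B\ne0$.

Thus $D=u_1u_2$ and $p(s)q(s)=s$. By (10), $1/p(s)=q(s)/s$ has the same finite limit at both ends. Since the limits of $p$ differ, they are infinite and of opposite signs. So $p$ maps onto $\mathbb R$, and its zero must be at $s=0$.

Let $\rho=-A/B$, in lowest terms. Outside a finite set, $\rho$ is the inverse of $p$. It is therefore locally bounded and strictly monotone, so it is a homeomorphism of $\mathbb R$, and $\rho(p(s))=s$ for all $s$. Its degree is odd, because a generic real value has one real preimage and its other preimages come in conjugate pairs. If the degree is one, then $p(s)=cs$ and $q(s)=1/c$, so $\nu_X$ is linear.

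*Step 6. Degree three is impossible.* In this case $A$ and $B$ are coprime. Hence $0$ is the only real root of $A$, it is simple or triple, and $B(0)\ne0$.

Suppose that the root is simple. Then $q(0)=\lim_{x\to0}\rho(x)/x\ne0$, and $A$ has two nonreal roots $z$ and $\bar z$. At $u=(1,0)$ we have $D=0$, so (8) shows that $e^{-at}(M_X(t)-M_Y(t))$ is odd for both $a=z/2$ and $a=\bar z/2$. By Lemma 3(i), $M_X=M_Y$ at this $u$. The first coordinates $X_1$ and $Y_1$ therefore have the same distribution, and hence the same median. This gives $q(0)=0$, a contradiction.

Suppose finally that $A(T)=T^3$. Put $s=-\tau^3$ and let $\tau\downarrow0$. Below, $c$ and $C$ denote positive constants independent of $\tau$. The three roots of $T^3+sB(T)$, divided by $\tau$, tend to the cube roots of $B(0)$. Hence $|p(s)|\asymp\tau$ and $|q(s)|\asymp\tau^2$. It follows that $\nu_X(1,0)=0$, and that $\delta=\nu_X(1,s)$ satisfies $|\delta|\asymp\tau$.

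Apply (8) to the root $z$ with $\mathrm{Im}\,z>0$. The imaginary parts of $a$ and $b$ are

$$\alpha=\tfrac12(1+\tau^3/|z|^2)\,\mathrm{Im}\,z,\qquad\beta=\tfrac12(1-\tau^3/|z|^2)\,\mathrm{Im}\,z .$$

Thus $\alpha>\beta>0$, $\alpha\asymp\tau$, and $\cos(\pi\beta/2\alpha)\asymp\tau$. By Lemma 4, the density of $\xi=X_1+sX_2$ is at least $e^{-C/\tau}$ on $[-1,1]$.

Assume $\delta>0$, the other case being symmetric. Since $\delta$ is a median of $\xi$ and $0$ is a median of $X_1$,

$$\frac\delta2\,e^{-C/\tau}\le P(\delta/2<\xi<\delta)\le P(X_1\le0)-P(\xi\le\delta/2)\le P(|sX_2|>\delta/2).$$

The last probability is at most $P(|X_2|>c\tau^{-2})$. Therefore $P(|X_2|>x)\ge e^{-C\sqrt x}$ for all large $x$. Taking $x=j^2$ gives $(E|X_2|^{2j})^{1/(2j)}\ge cj^2$ for all large $j$. This contradicts (B), and the theorem follows. □

## 3 Sharpness of the Moment Condition

No nondecreasing bound on the moment norms which allows the series in (B) to converge can replace (B).

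**Theorem 6** *Let $d\ge2$, and let $0<L_1\le L_2\le\cdots$ satisfy $\sum1/L_j<\infty$. There exist $X$ and $Y$ in $\mathbb R^d$, with densities positive almost everywhere, such that*

*(i) $E\|X\|^{2j}\le L_j^{2j}$ and $E\|Y\|^{2j}\le L_j^{2j}$ for all $j\ge1$;*

*(ii) $\nu_X=\nu_Y$, this function is not linear, and (3) holds;*

*(iii) $Y$ does not have the distribution of $\pm X+c$ for any $c$.*

**Proof of Theorem 6.** We start from the classical product

$$g_0(y)=\prod_{j\ge1}\Big(\frac{\sin(y/L_j)}{y/L_j}\Big)^2 .$$

It is the characteristic function of a bounded random variable, so each of its derivatives is bounded. Also $0\le g_0\le1$ and $y^{2j}g_0(y)\le L_j^{2j}$. Let $\phi$ be a real even Schwartz function on $\mathbb R^d$ with compactly supported Fourier transform and $\phi(0)=1$. Put

$$g(x)=\sin(\lambda x_1)\,\phi(x)\prod_{i=1}^dg_0(x_i)^2,\qquad\sigma(x)=\mathrm{div}\big(x\,g(x)\big).$$

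For large $\lambda$, the Fourier transform of $g$, and hence that of $\sigma$, has compact support in the cone $\Gamma=\{u:|u_1|>\|u\|/2\}$.

The function $\sigma$ is odd and real analytic. For unit vectors $\omega$ we have $r^{d-1}\sigma(r\omega)=\partial_r(r^dg(r\omega))$. It follows that $\sigma\ne0$ almost everywhere, and that $\sigma$ integrates to zero over every halfspace whose boundary contains the origin. Further, $|\sigma(x)|$ is bounded by an integrable function times $\prod_i g_0(x_i)$, so that

$$\int\|x\|^{2j}|\sigma(x)|\,dx\le C\,d^jL_j^{2j}. \tag{11}$$

Let $B_1$ and $B_2$ be the unit balls centered at $2e_1$ and $-4e_1$, where $e_1$ is the first coordinate vector. Let $X$ have density $f=\kappa(|\sigma|+\mathbf 1_{B_1}+\mathbf 1_{B_2})$, with $\kappa$ a normalizing constant, and let $Y$ have density $f+\kappa\sigma/2$.

For $u\notin\Gamma$, the Fourier transform of $\sigma$ vanishes on $\mathbb Ru$, so $u'X\overset d=u'Y$. For $u\in\Gamma$, the hyperplane $u^\perp$ separates the balls, so $\nu_X(u)=\nu_Y(u)=0$. Then $G_u^X=G_u^Y$ because $\sigma$ is odd. For a unit vector with $u_1=1/4$ we have $P(u'X>0)<1/2$, so $\nu_X(u)\ne0$. Since $\nu_X$ vanishes on the open set $\Gamma$, it is not linear. This proves (ii).

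If $Y\overset d=\pm X+c$, the medians on $\Gamma$ give $c=0$. The plus sign is excluded by $\sigma\ne0$, and the minus sign by $\nu_Y=\nu_X\not\equiv0$. This proves (iii). By (11), multiplying $X$ and $Y$ by a small common constant gives (i). □

## 4 Determination of a Sample by Its Modified MADs

Theorem 1 applies to empirical distributions, but it uses all of $W_1,\dots,W_n$, whereas (2) involves only the larger half.

For general distributions, the upper quantiles of the $G_u^X$ do not suffice. To see this, spread mass $0.6$ uniformly over a very large circle about the origin in $\mathbb R^2$. Put mass $0.13$ at each vertex of a triangle in the unit disc, and mass $0.01$ at a further point $x$ of that disc. For each unit vector $u$, the median is the middle projection of the three vertices. This is nonlinear in $u$ and does not depend on $x$. Moreover, $G_u^X(2)<1/2$, and $G^X_u(y)$ does not depend on $x$ for $y\ge2$. Thus no quantile of order at least $1/2$ detects the position of $x$.

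For samples from a density, no point can be hidden in this way.

**Theorem 7** *Let $d\ge2$ and $n\ge3$, and let $\mathbb X_n$ be a random sample from any density on $\mathbb R^d$. With probability one, every data set $\mathbb Y_n$ of $n$ points in $\mathbb R^d$ satisfying*

$$\mathrm{MAD}_n^{(k)}(u'\mathbb Y_n)=\mathrm{MAD}_n^{(k)}(u'\mathbb X_n),\qquad u\in\mathbb R^d,\ 1\le k\le n-1, \tag{12}$$

*equals $\mathbb X_n+c$ or $-\mathbb X_n+c$, up to order, for some $c\in\mathbb R^d$.*

**Proof of Theorem 7.** From (2) one recovers $W_h$ for $\lceil n/2\rceil\le h\le n$. These are $N=\lfloor n/2\rfloor+1$ functions, and by (12) they are the same for both data sets.

*Step 1. Generic data.* For points $x_1,\dots,x_n$, let $\mathcal C$ be the vector space over $\mathbb Q$ of *contrasts* $\sum\gamma_ix_i$, where the $\gamma_i$ are rational and sum to zero. Let $\mathbb S$ be the unit circle in the plane of the first two coordinates. Call the data *generic* if $\dim\mathcal C=n-1$ and $\dim(\mathcal C\cap u^\perp)\le1$ for every $u\in\mathbb S$. This requires only that countably many nonzero polynomials in the data do not vanish, so $\mathbb X_n$ is almost surely generic.

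Let $u$ travel around $\mathbb S$. For generic data, at most one pair of points has tied projections at any moment, and that pair then exchanges ranks. Away from ties, the median is $u'\mu$, where $\mu=\mu(u)$ is the middle point ($n$ odd) or the average of the two middle points ($n$ even). The ranks at $-u$ are the reverse of those at $u$, and ranks change by unit steps. Hence *every point is a middle point on some arc*.

Call a direction a *switch* if a middle point is replaced there by a nonmiddle point. At a switch, $\mu$ jumps by a vector $\delta\neq0$, equal to the difference of these two points ($n$ odd) or to half of it ($n$ even). Switches exist, so the projected median is not linear.

For $n=3$ we have $W_1=0$, and for $n=4$ we have $W_1=W_2$. In these cases all the $W_h$ are known and Theorem 1 applies. Assume now that $n\ge5$, so that $N\ge3$ and only ranks $h\ge3$ occur.

*Step 2. The switches can be detected.* For all but finitely many $u\in\mathbb S$, each $W_h$ is linear in a neighborhood of $u$ in $\mathbb R^d$, with gradient

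$$\varepsilon_h\,(x_{i(h)}-\mu). \tag{13}$$

Here $x_{i(h)}$ is a nonmiddle point and $\varepsilon_h=\pm1$ indicates its side of the median. A tie between the deviations of nonmiddle points $x_i$ and $x_j$ requires $u$ to be orthogonal to $x_i-x_j$ or to $x_i+x_j-2\mu$. By genericity, at most one such tie occurs in any direction, and none occurs at a switch.

Thus, at a direction which is not a switch, at most two of the $N$ gradients change. At a switch, the signs $\varepsilon_h$ are unchanged and every gradient jumps, by $-\varepsilon_h\delta$. The only exception to this formula is $(n,h)=(6,3)$, where the exchanged points themselves occupy rank $h$ and the jump is $-3\varepsilon_h\delta$. So for generic data the functions $W_h$ determine the switches, and at each switch they determine the vectors $\varepsilon_h\delta$.

*Step 3. The set $\mathbb Y_n$ is generic.* Let $\mathcal C_0$ be the rational span of all the gradients (13) for $\mathbb X_n$. It contains every jump $\delta$. Modulo $\mathcal C_0$, every data point is therefore congruent to a middle point for one fixed direction. For odd $n$ this gives $\mathcal C_0=\mathcal C(\mathbb X_n)$. For even $n$, a gradient (13) in that direction is congruent, up to sign, to half the difference of the two middle points. Hence again $\mathcal C_0=\mathcal C(\mathbb X_n)$.

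Computed from $\mathbb Y_n$, the value $W_h(u)$ always equals $u'y$ for one of finitely many contrasts $y$ of $\mathbb Y_n$. An open set is not covered by finitely many hyperplanes, so each gradient (13) lies in $\mathcal C(\mathbb Y_n)$. Since that space has dimension at most $n-1$, it equals $\mathcal C(\mathbb X_n)$. Thus $\mathbb Y_n$ is generic, and Step 2 applies to it.

*Step 4. The medians agree.* Mark quantities belonging to $\mathbb Y_n$ with an asterisk. The two sets have the same switches, and at each of them $\varepsilon_h^*\delta^*=\varepsilon_h\delta$ for all $h$. Hence there is a sign $\kappa$ with $\delta^*=\kappa\delta$ and $\varepsilon_h^*=\kappa\varepsilon_h$ for all $h$. By (13), on either side of the switch, $\mathbb Y_n-\mu^*$ contains $\kappa(x_i-\mu)$ for $N$ nonmiddle points $x_i$.

Suppose that two consecutive switches have opposite signs $\kappa$. Between them $\mu$ and $\mu^*$ are constant. Since $2N>n$, we get $x_i-\mu=-(x_j-\mu)$ for some nonmiddle $x_i$ and $x_j$, contrary to $\dim\mathcal C=n-1$. So $\kappa$ is the same at all switches.

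Replacing $\mathbb Y_n$ by a translate of $\kappa\mathbb Y_n$, we may now assume that $\mu^*=\mu$ throughout and that the two sets have a common point $x$. For odd $n$, the values of $\mu$ are exactly the data points, and we are done.

*Step 5. Even $n$.* The function $u'x-\mathrm{Med}(u'\mathbb X_n)$ is odd and continuous, so it vanishes somewhere on $\mathbb S$. There both middle projections equal $u'x$. Near that direction $x$ is therefore a middle point of both sets, and since $\mu^*=\mu$, their middle pairs coincide.

This coincidence persists through each switch. Otherwise, from the common pair $\{x_i,x_j\}$, one set would retain $x_i$ and the other $x_j$. Just after the switch, the projections of the two new pairs span intervals with the same center, so one interval contains the other. The retained point of the inner pair is then a nonmiddle point of the other set which projects between that set's middle points. This is impossible in a direction without ties.

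The middle pairs therefore agree all around $\mathbb S$. Since every point belongs to some middle pair, the two sets are equal. □

We do not know whether a single value of $k$ in (12) can suffice for general $n$. It also remains open whether Theorem 1 extends to unbounded distributions with nonunique projected medians.
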